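# ON CHARACTERIZING AND IDENTIFYING THE MAXIMAL COVERS OF REGULAR 0-1 SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Escudero and Muñoz proved that the maximal covers implied by one 0-1 knapsack constraint are the extensions of its strong covers. We study systems of m constraints in n variables that are regular in a given order of the variables, such as any number of knapsack constraints with similarly ordered coefficients. The characterization carries over, and we show that the number N of maximal covers controls the whole system. The convex hull of the solutions is the projection of a flow polytope with at most n(2N+n+3) arcs. This formulation and all the maximal covers are obtained in O(mn(n+N)) arithmetic operations, with delay O(mn²). In particular, regular programs with coefficients 0, ±1 and arbitrary right-hand sides are solvable in polynomial time. Unless P = NP, this fails for coefficients 0, 1, 2, and maximal covers cannot be listed in output-polynomial time for two arbitrary knapsack constraints, or for matrices whose columns form two chains.

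Key words: maximal covers, strong covers, regular systems, polynomial delay, extended formulations.

MSC: 90C10

## 1. INTRODUCTION

We deal with the problem

$$\max\{cx \mid Ax\le b,\ x\in\{0,1\}^n\},\tag{1}$$

where the data are rational and A has m rows and columns $A_1,\dots,A_n$. Subsets of $J=\{1,\dots,n\}$ are identified with their incidence vectors, and F is the family of feasible sets. We assume that $\emptyset\in F$ and $J\notin F$. We write $S+j$ and $S-j$ for $S\cup\{j\}$ and $S\setminus\{j\}$.

The system $Ax\le b$ is **regular** if, whenever $j\in S\in F$, we have $S-j\in F$ and $S-j+i\in F$ for all $i<j$ with $i\notin S$. The order of the variables is part of this hypothesis. A knapsack constraint with sorted non-negative coefficients is regular. So is every **totally ordered** system, that is, one with $0\le A_1\le\dots\le A_n$, see Del Pia et al. (2021).

A maximal cover is a valid inequality with coefficients 0, ±1 that no other inequality of this kind dominates. For one knapsack constraint, Escudero-Muñoz (2002, Theorems 5 and 6) showed that the maximal covers are the extensions of the strong covers of Balas (1975). They proposed to find them by examining the minimal covers. This can take time exponential in the size of the answer: the constraint $\sum_j x_j\le\lfloor n/2\rfloor$ has exponentially many minimal covers and one maximal cover.

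The procedures of Dietrich et al. (1993) are fast, but find only some maximal covers. Muñoz (2003) gives an enumerative procedure that finds all of them for one constraint; we know of no bound on its running time that is polynomial in n and their number. Hojny-Roy (2024) treat cover inequalities when the number of distinct coefficients is fixed. Regular problems are solvable in time polynomial in n and the number of *minimal* covers, see Peled-Simeone (1985), Bertolazzi-Sassano (1987) and Crama (1987).

Our main contribution is a characterization of the initial parts of the strong covers of a regular system, which can be tested while the covers are being built. If N is the number of *maximal* covers, it yields:

- an exact flow formulation of conv(F) with at most $n(2N+n+3)$ arcs (Theorem 2);
- a procedure that lists all maximal covers in $O(mn(n+N))$ operations, with polynomial delay (Theorem 3).

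For fixed m, and apart from the term $n^2$, this is the time needed to write down N coefficient vectors. It also replaces the number of minimal covers by N in the optimization result of Peled and Simeone. The number N is never larger, and it can be exponentially smaller.

Section 2 extends the theorem of Escudero and Muñoz to regular systems. Sections 3 and 4 contain the main results. Section 5 shows that several natural relaxations of the hypotheses lead to hard problems, and Section 6 concludes.

## 2. COVERS IMPLIED BY A REGULAR SYSTEM

Let $X(S)=\sum_{j\in S}x_j$ and $A(S)=\sum_{j\in S}A_j$. The interval $[s,t]$ consists of the integers j with $s\le j\le t$.

**Definition 1.** A **cover** is an inequality

$$X(P)-X(Q)\le k-|Q|,\tag{2}$$

where $P,Q\subseteq J$ are disjoint and not both empty, and k is an integer with $0\le k\le|P|+|Q|$. It is **trivial** if $k=|P|+|Q|$, and **implied** if it is valid for F. One inequality **dominates** another if every point of $[0,1]^n$ satisfying the first satisfies the second. An implied cover is **maximal** if no other implied cover dominates it.

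Escudero and Muñoz require $k\ge1$ and assume that all singletons are feasible. In that case no cover with $k=0$ is implied, so the definitions agree. Lemma 1 does not need regularity.

**Lemma 1.** (1) Every implied cover is dominated by a maximal cover. The maximal covers are non-trivial, and their set of 0-1 solutions is F.

(2) If F is closed under taking subsets, every maximal cover has the form $X(T)\le r$ with $0\le r<|T|$.

**Proof.** (1) A non-trivial cover is determined by its solution set in the cube. Indeed, if $k\ge1$ its hyperplane meets the interior of the cube, and if $k=0$ the solution set is a proper face, which determines P and Q. So domination is a partial order on the non-trivial covers, and none of them is dominated by a trivial one.

An infeasible set S is the only 0-1 point violating the cover with $P=S$, $Q=J\setminus S$ and $k=n-1$. This cover is implied and non-trivial, and it dominates all trivial covers. As $J\notin F$, the claims follow.

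(2) Let (2) be maximal. For $S\in F$ we have $S\cap P\in F$, so $|S\cap P|\le k-|Q|$. Hence $X(P)\le k-|Q|$ is valid, with $0\le k-|Q|<|P|$. It dominates (2), so it equals (2). ∎

Put $y_j(S)=|S\cap[j,n]|$, and write $S\preceq T$ if $y_j(S)\le y_j(T)$ for all j. The next lemma is standard.

**Lemma 2.** If $S\preceq T$ and $S\ne T$, there is a set $T'\succeq S$ such that $y(T')$ is $y(T)$ with one coordinate lowered by one. A system is regular if and only if $S\preceq T\in F$ implies $S\in F$.

**Proof.** Among the indices with $y_j(T)>y_j(S)$, take one maximizing $2y_j(T)+j$. Then $j\in T$, since otherwise $j+1$ would be a better choice. Likewise $j-1\notin T$, since otherwise $j-1$ would be better. Take $T'=T-j+(j-1)$ if $j>1$, and $T'=T-j$ if $j=1$.

In a regular system this step preserves feasibility, and it can be repeated until S is reached. Conversely, both operations in the definition of regularity go down in $\preceq$. ∎

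From here to the end of Section 4 the system is regular. By Lemma 2, for $-1\le r<|T|$,

$$X(T)\le r\ \text{ is valid}\iff\text{the } r+1 \text{ smallest elements of } T \text{ form an infeasible set.}\tag{3}$$

For a non-empty set C, let $l=l(C)=\min C$ and $u=u(C)=\max C$. Let $g=g(C)$ be the largest index below u that is not in C, or 0 if there is none.

**Definition 2.** The **extension** of C is $E(C)=C\cup[u+1,n]$. The set C is a **strong cover** if

$$C\notin F,\qquad C-l\in F,\qquad\text{and either } g=0 \text{ or } C-u+g\in F.$$

Since $C-j\preceq C-l$ for all $j\in C$, a strong cover is a **minimal cover**, that is, an inclusion-minimal infeasible set. By (3), it induces the valid inequality

$$X(E(C))\le|C|-1.\tag{4}$$

**Proposition 1.** Every maximal cover is the inequality (4) of a strong cover.

**Proof.** Let $X(T)\le r$ be maximal, and let C consist of the $r+1$ smallest elements of T. By (3), $C\notin F$. The inequality $X(T-l)\le r-1$ is not valid: this follows from maximality if $r\ge1$, and from $\emptyset\in F$ if $r=0$. So $C-l\in F$ by (3).

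If $T=J$, then $g=0$ and $T=E(C)$. Otherwise let $t=\max(J\setminus T)$. As $X(T+t)\le r$ is not valid, the $r+1$ smallest elements of $T+t$ form a feasible set. This set is not C, so $t<u$ and the set is $C-u+t$. Since $C=T\cap[1,u]$, we get $t=g$ and $T=E(C)$. ∎

**Proposition 2.** A strong cover C satisfies the inequality (4) of every strong cover $D\ne C$.

**Proof.** Suppose that $|C\cap E(D)|\ge|D|$. All subsets of $E(D)$ of size $|D|$ are infeasible, so the minimality of C gives $C\subseteq E(D)$ and $|C|=|D|$. Take $d\in D\setminus C$. The set C meets $E(D)\setminus D$, so $u(C)>d$ and hence $d\le g(C)$. Then $C-u(C)+d\preceq C-u(C)+g(C)\in F$. This gives a feasible subset of $E(D)$ of size $|D|$, a contradiction. ∎

**Theorem 1.** For a regular system, (4) defines a bijection between the strong covers and the N maximal covers. Any system of covers whose set of 0-1 solutions is F has at least N members.

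**Proof.** Let C be strong. By Lemma 1 and Proposition 1, its inequality is dominated by a maximal cover, which is the inequality of a strong cover D. Then C violates the latter, so $D=C$ by Proposition 2. Thus (4) is maximal. The map is onto by Proposition 1 and one-to-one by Proposition 2.

An implied cover is dominated by some inequality (4), so it cuts off at most one strong cover. This proves the second claim. ∎

**REMARK.** For one knapsack constraint, the first claim is Theorems 5 and 6 of Escudero-Muñoz (2002). (In their Theorem 6 the index removed from C must be read as the largest one, as their Example 3 shows.) Unit-coefficient reformulations go back to Balas-Jeroslow (1972) and Glover (1973), and strong covers of regular sets to Hammer et al. (1975). Theorem 1 adapts these classical ideas. The new results start in the next section.

## 3. SEGMENTS OF STRONG COVERS

A segment fixes the variables in an interval, together with the number of elements chosen to its right.

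**Definition 3.** A **segment** is a quadruple $\sigma=(s,t,B,h)$ with $1\le s\le t\le n+1$, $B\subseteq[s,t-1]$ and $0\le h\le n+1-t$. Its family of **completions** is

$$R(\sigma)=\{U\subseteq[t,n]\ \mid\ |U|=h,\ B\cup U\in F\}.$$

The segment is **feasible** if $R(\sigma)\ne\emptyset$, and **basic** if $s=t$.

By Lemma 2, σ is feasible if and only if the set $L(\sigma)=B\cup[t,t+h-1]$ is feasible. For $s<t$, let $\sigma^-=(s+1,t,B-s,h)$. Clearly $R(\sigma)\subseteq R(\sigma^-)$.

**Definition 4.** A feasible segment with $s<t$ is **essential** if $R(\sigma)\ne R(\sigma^-)$.

Thus a segment is essential when its first position still restricts its completions. Proposition 3 shows that this happens exactly for the initial parts of strong covers.

**Proposition 3.** A segment $\sigma=(s,t,B,h)$ is essential if and only if there is a strong cover C such that

$$l(C)=s<t\le g(C),\qquad C\cap[s,t-1]=B,\qquad y_t(C)=h.\tag{5}$$

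**Proof.** (⇐) Let $U=C\cap[t,n]$, so that $C=B\cup U$. As $C\notin F$ and $C-s\in F$, we have $U\in R(\sigma^-)\setminus R(\sigma)$. As $g\ge t$ and $C-u+g\in F$, we have $U-u+g\in R(\sigma)$. So σ is feasible and essential.

(⇒) Choose $U\in R(\sigma^-)\setminus R(\sigma)$ with the smallest sum of elements, and let $C=B\cup U$. Then $C\notin F$ and $C-s\in F$, so $s\in B$ and $l(C)=s$.

Since σ is feasible, $U\ne[t,t+h-1]$. Therefore $g(C)\ge t$. By regularity, $U-u+g\in R(\sigma^-)$. This set has a smaller sum than U, so it lies in $R(\sigma)$. Hence $C-u+g\in F$, and C is strong. ∎

For $t\le n$, the **children** of σ are

$$\sigma0=(s,t+1,B,h),\qquad \sigma1=(s,t+1,B+t,h-1).$$

A child whose last entry is out of range is regarded as infeasible, with no completions. Then

$$R(\sigma)=R(\sigma0)\cup\{U+t\mid U\in R(\sigma1)\}.\tag{6}$$

**Corollary 1.** The map $\sigma\mapsto L(\sigma0)$ is a bijection from the essential segments with $\sigma0$ infeasible and $\sigma^-0$ feasible onto the strong covers that are not intervals.

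**Proof.** For such a segment, (5) gives $s\in B$ and $h\ge1$. So $C=L(\sigma0)$ is an infeasible set with $l=s<t=g$, and it determines σ. The sets $C-l=L(\sigma^-0)$ and $C-u+g=L(\sigma)$ are feasible, so C is strong.

Conversely, a strong cover C that is not an interval has $l<g$. The segment given by (5) with $t=g$ is essential and has $L(\sigma0)=C$ and $L(\sigma^-0)=C-l$. ∎

We now build a network. The idea is that of the string-matching automaton of Aho-Corasick (1975), with strong covers in the role of the minimal forbidden words of Crochemore et al. (1998).

Call a feasible segment a **node** if it is basic or essential. For feasible σ, let $\langle\sigma\rangle$ be the first node in the sequence $\sigma,\sigma^-,(\sigma^-)^-,\dots$ By Definition 4, $R(\langle\sigma\rangle)=R(\sigma)$.

**Lemma 3.** Let σ be feasible with $t\le n$, let $\nu=\langle\sigma\rangle$, and let $e\in\{0,1\}$. Then $\sigma e$ is feasible if and only if $\nu e$ is, and in that case $\langle\sigma e\rangle=\langle\nu e\rangle$.

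**Proof.** We use induction on $t-s$. If σ is a node, there is nothing to prove. Otherwise $R(\sigma)=R(\sigma^-)$, and (6) gives $R(\sigma e)=R(\sigma^-e)$. If these families are non-empty, then $\sigma^-e=(\sigma e)^-$ shows that $\sigma e$ is not a node, so $\langle\sigma e\rangle=\langle\sigma^-e\rangle$. Now apply the induction hypothesis to $\sigma^-$. ∎

Place each node $(s,t,B,h)$ in **layer** t. For each feasible child $\sigma e$ of a node σ, draw an arc with label e from σ to $\langle\sigma e\rangle$. By (5), the only node of layer $n+1$ is the **sink** $(n+1,n+1,\emptyset,0)$.

**Theorem 2.** For a regular system with N maximal covers, this network has at most $n(2N+n+3)$ arcs. A point x belongs to conv(F) if and only if there is a non-negative unit flow from layer 1 to the sink such that, for every t, $x_t$ is the total flow on the arcs with label 1 leaving layer t.

**Proof.** For fixed t, a strong cover satisfies (5) for at most one segment. By Proposition 3 and Theorem 1, layer t has at most N essential nodes. It has at most $n+2-t$ basic nodes. So the number of arcs is at most

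$$2\sum_{t=1}^n(N+n+2-t)=n(2N+n+3).$$

By (6) and backward induction on t, the label sequences of the paths from a node σ to the sink are the incidence vectors of the members of $R(\sigma)$. The nodes of layer 1 are the feasible segments $(1,1,\emptyset,h)$, and their families of completions partition F. Finally, the unit flows in an acyclic network are the convex combinations of its paths. ∎

The last step is the usual passage from a dynamic program to a polyhedron, see Martin et al. (1990). What is new is the bound in terms of N, which does not depend on the size of the coefficients.

## 4. IDENTIFYING THE MAXIMAL COVERS

For a node σ, let $W(\sigma)\in\mathbb R^m$ be the componentwise maximum of $A(U)$ over $U\in R(\sigma)$. It is zero at the sink. For the other nodes, (6) gives the componentwise recursion

$$W(\sigma)=\max\{eA_t+W(\langle\sigma e\rangle)\mid e\in\{0,1\},\ \sigma e\text{ feasible}\}.\tag{7}$$

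**Lemma 4.** A feasible segment $\sigma=(s,t,B,h)$ with $s<t$ is essential if and only if $A(B)+W(\langle\sigma^-\rangle)\not\le b$.

**Proof.** We have $R(\sigma)=\{U\in R(\sigma^-)\mid A(B)+A(U)\le b\}$ and $R(\sigma^-)=R(\langle\sigma^-\rangle)$. ∎

The test for a segment starting at s only uses a node starting after s. The network can therefore be built by decreasing s, without knowing the strong covers in advance.

**Procedure.** Test all intervals against Definition 2, and output (4) for those that are strong covers. Create the sink. Then, for $s=n,\dots,1$ and each feasible basic segment $\rho=(s,s,\emptyset,h)$:

- create the node ρ;
- for each feasible child $\rho e$, draw an arc with label e to the node returned by VISIT$(\rho e,(s+1,s+1,\emptyset,h-e))$;
- compute $W(\rho)$ by (7).

The routine VISIT$(\sigma,\nu)$, where $\sigma=(s,t,B,h)$, is as follows.

1. If $A(B)+W(\nu)\le b$, return ν.
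2. Create the node σ. If $\sigma0$ is infeasible and ν has an outgoing arc with label 0, output (4) for $C=L(\sigma0)$.
3. For each feasible child $\sigma e$, draw an arc with label e from σ to the node returned by VISIT$(\sigma e,\nu_e)$. Here $\nu_e$ is the head of the arc with label e leaving ν.
4. Compute $W(\sigma)$ by (7) and return σ.

**Theorem 3.** For a regular system, the procedure outputs every maximal cover exactly once and builds the network of Theorem 2. It uses $O(mn(n+N))$ arithmetic operations. At most $O(mn^2)$ of them occur before the first output, between two consecutive outputs, or after the last one.

**Proof.** Assume by induction that, when phase s begins, all nodes starting after s have been created with their correct arcs and vectors W.

Every call in phase s has σ feasible and $\nu=\langle\sigma^-\rangle$. This is clear for the calls from the main loop. In Step 3, the feasibility of $\sigma e$ implies that of $(\sigma e)^-=\sigma^-e$. So, by Lemma 3, $\nu_e$ exists and equals $\langle(\sigma e)^-\rangle$. By Lemma 4, a call creates σ exactly when σ is essential, and it always returns $\langle\sigma\rangle$. Hence the new arcs and vectors are correct.

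A non-basic segment is the child of exactly one segment. By (6) and Proposition 3, the parent of an essential segment is a node. So every essential segment starting at s is visited exactly once, which completes the induction.

By Lemma 3, ν has an arc with label 0 if and only if $\sigma^-0$ is feasible. Corollary 1 and Theorem 1 now show that the output is as claimed.

We keep B in one global array, pass $A(B)$ as a parameter, and store the partial sums of the columns. A feasibility test then costs $O(m)$. So does a call, apart from its subcalls and its output. There is one call per arc, and an output costs $O(n)$. The interval tests and the main loop cost $O(mn^2)$. The total bound follows from Theorem 2.

Finally, suppose that a call creates σ, and let C be as in (5). The segment associated with C in Corollary 1 is σ or a descendant of σ. So the call produces an output before it returns. Hence, in a period without outputs, every node-creating call that runs is on the recursion stack at the start or at the end of the period. There are at most 2n such calls, each with at most two direct subcalls. All remaining work costs $O(mn^2)$. ∎

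**Example 1.** The following system is Example 1 of Del Pia et al. (2021), with the variables in reverse order:

$$2x_1+4x_2+5x_3+11x_4+19x_5\le31,\qquad 3x_1+5x_2+7x_3+10x_4+16x_5\le30.$$

When phase 1 begins, the strong covers {3,4,5} and {2,4,5} have been found. Moreover $W(2,2,\emptyset,2)=(30,26)$ and $W(2,2,\emptyset,3)=(28,28)$. Adding $A_1=(2,3)$ violates the first row in one case and the second row in the other. So $(1,2,\{1\},2)$ and $(1,2,\{1\},3)$ are essential. They lead to the remaining strong covers, {1,4,5} and {1,2,3,5}.

**Corollary 2.** Let the system be regular.

(1) Problem (1) can be solved for any c in $O(mn(n+N))$ arithmetic operations.

(2) In time polynomial in N and the input size, one can find a single inequality whose set of 0-1 solutions is F, or show that none exists.

(3) If all entries of A are 0 or ±1, then $N\le m$. So both tasks take polynomial time, whatever the right-hand side.

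**Proof.** (1) Compute a longest path in the network.

(2) Suppose that $wx\le\beta$ defines F. If $w_j<0$, then feasibility does not depend on $x_j$, and $w_j$ can be replaced by 0. If $i<j$ and $w_i>w_j$, then F is invariant under exchanging i and j, and the two weights can be exchanged. So we may require $0\le w_1\le\dots\le w_n$.

Every infeasible set S violates some inequality (4), and then $S\succeq C$. After scaling, the conditions on such a pair $(w,\beta)$ are therefore that $w(C)\ge\beta+1$ for all strong covers and that $w(S)\le\beta$ on F. The latter holds if and only if there are node potentials π with $\pi=0$ at the sink, $\pi\le\beta$ on layer 1, and $\pi(\sigma)\ge ew_t+\pi(\langle\sigma e\rangle)$ on every arc. This is a linear program of size polynomial in n and N.

(3) After rounding b down, each row is a cover or holds on the whole cube. Apply Theorem 1. ∎

**REMARK.** After complementing variables, the regular set covering and threshold synthesis problems of Peled-Simeone (1985) have rows of the special form $X(S)\le|S|-1$. In that case regularity can also be recognized efficiently, whereas here it is assumed. A linear program on a decision diagram was used to find weights by Bolus (2012).

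The procedure stores the whole network. For a single constraint this can be avoided, at the price of a longer delay.

**Proposition 4.** The maximal covers of one constraint $ax\le b$ with $0\le a_1\le\dots\le a_n$ can be listed with polynomial delay and polynomial memory.

**Proof.** Put $a_0=0$ and $\delta_j=a_j-a_{j-1}$, so that $a(S)=\sum_j\delta_jy_j(S)$. We assign values to the $y_j$ by depth-first search, in non-increasing order of $\delta_j$. It suffices to decide in polynomial time whether the family $\mathcal G$ of sets agreeing with a partial assignment contains a strong cover.

The vectors $y(S)$ are the integer solutions of $y_{n+1}=0$ and $0\le y_j-y_{j+1}\le1$. Prescribing some $y_j$ and some $x_j=y_j-y_{j+1}$ gives a system of difference constraints. If it is consistent, it has a least and a greatest solution, both integral and computable by shortest paths. Assume that $\mathcal G\ne\emptyset$, and let $S_0$ and $S_1$ be its least and greatest members.

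- If $S_1$ is feasible, the answer is no.
- If $S_0$ is infeasible, so are all members of $\mathcal G$. Prescribing l, g and u amounts to prescribing some $x_j$, and Definition 2 then reduces to an upper bound on $a(C)$. It suffices to test the least solution for each of the $O(n^3)$ triples.
- Otherwise the answer is yes. Let S be a $\preceq$-minimal infeasible member of $\mathcal G$. Lemma 2, applied to $S_0\preceq S$, gives $a(S)\le b+\delta_j$ for an unassigned index j. Let $C\preceq S$ be $\preceq$-minimal among all infeasible sets; it is a strong cover. If $y_i(C)<y_i(S)$ for an assigned index i, then $a(C)\le a(S)-\delta_i\le b$, which is impossible. So $C\in\mathcal G$. ∎

## 5. LIMITS OF THE RESULTS

We use the following construction. Take 2p variables, read $y_j$ as the form $X([j,2p])$, and put $d_v=p-v+1$. The **tail rows** are

$$y_{2v-1}\le d_v\qquad(v=1,\dots,p).$$

Let $z_v=y_{2v}-d_v+1$. If S satisfies the tail rows, then $z_v(S)\le1$ for all v; let $Z(S)=\{v\mid z_v(S)=1\}$. For $Z\subseteq[1,p]$, the set

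$$S_Z=\{2v\mid v\in Z\}\cup\{2v-1\mid v\notin Z\}$$

satisfies the tail rows with equality, and $z(S_Z)$ is the incidence vector of Z. In particular, $S\preceq S_{Z(S)}$.

Given a graph G on $[1,p]$, add the **edge row** $z_v+z_w\le1$ for each edge vw. The resulting system is totally ordered and has entries 0, 1, 2. A set S satisfying the tail rows is feasible if and only if $Z(S)$ is stable. Hence

$$\max_{S\in F}\sum_v z_v(S)=\alpha(G),\tag{8}$$

the stability number of G. Under the tail rows, $z_v=1$ forces $x_{2v}=1$. So the row of an edge $\{v,v+1\}$ can be replaced, without changing F, by

$$x_{2v}+y_{2v+2}\le d_{v+1}.\tag{9}$$

**Example 2.** Let p be even, $n=2p$, and let G have edges {1,2}, {3,4}, … By (9) and Theorem 1, $N\le3n/4$. So the network has $O(n^2)$ arcs.

On the other hand, $S_Z\cup\{1\}$ is a minimal cover for each of the $3^{n/4-1}$ stable sets Z containing vertex 1. There are also $2^{n/4}$ feasible sets that are $\preceq$-maximal, one for each maximal stable set. Deleting any one of them leaves a regular family with different maximal covers. A deterministic procedure that only asks whether sets are feasible therefore needs at least $2^{n/4}$ questions. Thus Theorem 3 depends on having the rows themselves.

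A listing procedure is **output-polynomial** if its running time is polynomial in the input size and N.

**Theorem 4.** (1) Problem (1) is NP-hard for totally ordered matrices with entries 0, 1, 2.

(2) Unless P = NP, there is no output-polynomial procedure for the maximal covers of two arbitrary constraints with positive coefficients.

(3) Unless P = NP, there is none for non-negative matrices whose columns are given as two chains in the componentwise order.

**Proof.** (1) This follows from (8).

(2) Given positive integers $w_1,\dots,w_n,\omega$ and $2\le k\le n$, it is NP-complete to decide whether some k of the $w_j$ add up to ω. Let $M=1+\omega+\sum_jw_j$, and consider

$$\sum_j(M+w_j)x_j\le kM+\omega,\qquad\sum_j(M-w_j)x_j\le kM-\omega.$$

The feasible sets are those of size less than k, and those of size k and weight ω. If the answer is no, $X(J)\le k-1$ is the only maximal cover. If it is yes, this inequality is not valid. Running the procedure for the time it is allowed when $N=1$ decides the question.

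(3) Subdivide twice every edge of a graph H that has at least one edge. The resulting graph G satisfies $\alpha(G)=\alpha(H)+|E(H)|$, see Poljak (1974), so computing $\alpha(G)$ is NP-hard. Let $V'$ be the set of old vertices and $V''$ the set of new ones, numbered so that adjacent new vertices are consecutive. Every edge has an end in $V''$.

Take separate blocks of variables $J'$ and $J''$ for $V'$ and $V''$, each with its own tail rows and forms $z_v$. Add the edge rows of G, and call the feasible family $F_0$. For an integer $\kappa\ge1$, let $F_\kappa$ be obtained by adding the row $\sum_vz_v\le\kappa$. The columns of each block form a chain. As in (8), $F_\kappa=F_0$ if and only if $\alpha(G)\le\kappa$.

Using (9) for the edges inside $V''$, we can describe $F_0$ by $q=|V(G)|+|E(G)|$ rows of the form $X(K)\le k$. Call an inequality a **candidate** if it is one of these rows or the sum of two with disjoint supports. We claim that every maximal cover of $F_0$ is a candidate. By Lemma 1 it has the form $X(T)\le r$ with $r<|T|$. It suffices to find a candidate $X(K)\le k$ with $k+|T\setminus K|\le r$, because such a candidate dominates it.

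Let $T'=T\cap J'$, and let $S'$ be the longest initial part of $T'$ that satisfies the tail rows. If $S'\ne T'$, adding the next element of $T'$ violates a tail row $X(K')\le k'$. This row is tight at $S'$, and $T'\setminus S'\subseteq K'$. Hence

$$k'+|T'\setminus K'|=|S'|.\tag{10}$$

If $S'=T'$, then (10) holds with $K'=\emptyset$ and $k'=0$. Define $T'',S'',K'',k''$ in the same way, and let $S=S'\cup S''$.

If $S\in F_0$, then $r\ge|S|$. So $S\ne T$, and $X(K'\cup K'')\le k'+k''$ is the required candidate.

Otherwise S violates an edge row $X(K)\le k$, and $S''\ne\emptyset$. Removing the largest element of $S''$ makes $z_w\le0$ for all $w\in V''$, and so gives a feasible set. Thus $r\ge|S|-1$. In each block that K meets, K contains a final interval that meets S. So K contains all elements of $T\setminus S$ in that block.

- If the edge joins $V'$ and $V''$, then $k+|T\setminus K|=k+|S\setminus K|\le|S|-1$, as required.
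- If it lies inside $V''$, then $k+|T''\setminus K|\le|S''|-1$. By (10), the candidate $X(K\cup K')\le k+k'$ works.

This proves the claim, so $F_0$ has at most $q^2$ maximal covers. The candidates are valid for $F_0$. Hence, by Lemma 1, $F_\kappa=F_0$ if and only if all maximal covers of $F_\kappa$ are candidates. Run the procedure on $F_\kappa$ for the time it is allowed when $N=q^2$. Then $\alpha(G)\le\kappa$ if and only if it stops having output only candidates. ∎

## 6. CONCLUSIONS

For regular systems with any number of rows, the maximal covers are the extensions of the strong covers, and the initial parts of the strong covers are the essential segments. This gives a polynomial-delay listing procedure and an exact formulation of size $O(n(n+N))$. Regularity in the given order is assumed and not tested, and N may be exponential in n. We have not determined whether polynomial delay and polynomial memory can be achieved together for more than one row.
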